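# Bayes-optimal fusion of self-averaging non-linear modalities in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fixed number of data modalities that are conditionally independent given i.i.d. finite-valued latent variables, one per sample. No functional form is imposed on a modality. It must be exchangeable over samples and satisfy a self-averaging condition, which we verify for bounded spiked matrices, sparse graphs, and deep generative networks with unknown weights and bounded signal per sample. We prove that the conditional entropy of the latents given all modalities is, to leading order, the maximum of an explicit potential over the fixed points of a state evolution. Both are built from one function per modality, which describes that modality alone with i.i.d. side information. For most strengths of a generic side channel, the maximizer also gives the law of each sample's posterior. Finally, we show that single-modality Bayes decoders exchanging finitely many bits per sample follow this state evolution. This last result uses an arbitrarily small labelled fraction and assumes that the single-modality responses converge locally uniformly along the trajectory.

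## 1 Introduction

A multi-modal data set describes the same samples through mechanisms that can be as different as an expression matrix, an interaction graph and a collection of images. In high dimensions each mechanism has many unknown parameters, and what one view reveals about the samples helps to learn the parameters of the others. This raises two questions:

- What must be known about a modality to predict its value in combination with any others?
- What must the modalities tell each other to realize this value?

Keup and Zdeborová [1] analyzed two rank-one matrices with correlated spikes. They closed by asking how information should be shared in hierarchical, non-linear models. For most such models even a single view cannot be solved. We therefore take the single-view problems as given and solve the problem of combining them. The answer has the same form for all the modalities defined below, however different or deep they are.

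### 1.1 Non-linear multi-modal model

Let $u=(u_1,\dots,u_d)$ be i.i.d. with a law $P$ of full support on a finite set $\mathcal U$. A *modality* is any channel from the whole vector $u$ to data $X$ that is exchangeable: permuting the samples amounts to an invertible relabelling of the data. Unknown weights and private latent variables are part of the channel and may be continuous.

We observe $L\ge2$ modalities $X^1,\dots,X^L$, independent given $u$, and let $d\to\infty$. View-specific latents with any graph of relations are included by taking $u_j=(v_j^1,\dots,v_j^L)$.

A modality is *regular* if it is memoryless (the same scalar channel applied to each sample), or if it has positive densities $p(x|u)$ with the following property. For every nonzero weight $\rho\ge0$ on $\mathcal U^d$, the function $\Lambda_\rho(x)=\log\sum_{u'}\rho(u')p(x|u')$ satisfies

$$
\big|\mathbb E[\Lambda_\rho(X)|u]-\mathbb E[\Lambda_\rho(X)|\tilde u]\big|\le C_0,\qquad \operatorname{Var}(\Lambda_\rho(X)|u)\le\delta d^2 \tag{1}
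$$

for all $u,\tilde u$ that differ in one sample. Here $C_0$ is fixed and $\delta=\delta_d\to0$. Thus each sample has bounded influence and the free energy is self-averaging.

### 1.2 Related work

Information-theoretic limits of finite-rank multi-view models follow from [2,3]. Since [1], efficient algorithms reaching the threshold have been found for correlated spiked matrices [4,5,6], and contextual multi-layer block models have been analyzed in [7]. These results use the explicit form of the views.

Closest in spirit is Reeves [8], who proposed that information is additive across modules joined by orthogonally invariant matrices and proved it in the Gaussian case. Our modules share only their samples, and their messages need not be Gaussian.

Exchanging extrinsic messages and describing a module by a transfer function are ideas from turbo coding [9,10]. Selecting a fixed point by a potential is the Maxwell construction [11]. For sparse factor graphs, the Bethe formula was proved under a convexity condition in [12]. Without that condition, Dominguez and Mourrat [13] represented the limit for two-community block models, assuming it exists, as the value at an unspecified fixed point. We assume neither sparsity nor convexity.

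Several tools are borrowed. Pinning is from [14,12], and Lemma 3 is a variant of multi-overlap concentration [15]. Spatial coupling as a proof technique is from [16,17], and Lemma 5 adapts the potential argument of [18]. Graph covers were linked to the Bethe approximation in [19]. Appendix E uses a permutation analogue of Bolthausen's conditioning [20]. The step that makes these tools apply to dense non-linear views is Proposition 4: copies of regular modalities can be rewired symmetrically without changing the entropy to leading order.

### 1.3 Main contributions

For regular modalities, we obtain:

- A formula for the information in the combined data, and for the information the views share, in terms of single-modality quantities (Theorem 1).
- The law of the Bayes-optimal posterior of a sample, under a generic side channel that can be vanishingly weak (Theorem 2).
- A fusion algorithm that follows the state evolution, given single-modality decoders, a small calibration set and locally uniformly convergent responses (Theorem 3).

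The proofs of the three theorems are in the appendices.

## 2 Methods: State evolution and message passing

### 2.1 Scalar channels

We identify a channel observing one variable $u\sim P$ with the law of its posterior vector. The set $\mathcal C$ of channels thus consists of the probability measures on the simplex with barycenter $P$. It is convex, and compact in the Wasserstein distance. In a convex combination, the observer knows which channel was used.

Write $\bot$ for the useless channel, $\top$ for the perfect one, and $a\circledast b$ for independent observations through $a$ and $b$. Write $a\preceq b$ if $a$ can be simulated from $b$. This is the convex order [21], so it is closed and monotone sequences converge. Let

$$
\eta(a)=H(u\mid\text{output of }a),\qquad \langle a,b\rangle=\eta(a\circledast b),
$$

with the bracket extended bilinearly.

### 2.2 State evolution

Let $S^b=(S_1^b,\dots,S_d^b)$ be fresh observations of the samples through $b\in\mathcal C$. The *response* of a modality is

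$$
h(b)=\tfrac1dH(u\mid X,S^b),\qquad T(b)=\text{the channel }u_1\mapsto(X,S_2^b,\dots,S_d^b). \tag{2}
$$

Both depend on $d$, and $T$ is the gradient of $h$ (Appendix A). Neither involves the other modalities.

For $a=(a_1,\dots,a_L)\in\mathcal C^L$, put $b_\ell(a)=\circledast_{k\ne\ell}a_k$ and $A(a)=\circledast_ka_k$. The state evolution and its potential are

$$
a_\ell\leftarrow T_\ell(b_\ell(a)),\qquad \Phi(a)=\sum_{\ell=1}^Lh_\ell(b_\ell(a))-(L-1)\,\eta(A(a)). \tag{3}
$$

Let $\Phi^*$ be the maximum of $\Phi$ over the fixed points of (3).

### 2.3 Calibrated message passing

**Algorithm 1.** Fix a schedule $\ell_1,\dots,\ell_t$ and a small $\gamma>0$. Fix a finite subset $B$ of the simplex and a random rounding to $B$ that moves points by at most $\gamma$ and has continuous probabilities. For each step, fix a finite net of kernels of mesh $\gamma/(4|B|)$ in the supremum norm. Each modality has a declared channel $\alpha_\ell$, initially $\bot$.

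At step $n$, modality $\ell=\ell_n$ does the following.

1. *Decode.* Treat the latest messages of the others as memoryless outputs of their declared channels. Compute the posterior $e_j$ of $u_j$ given $X^\ell$ and these messages at all samples except $j$. Round $e_j$ to $z_j\in B$.
2. *Measure.* The *cell* of sample $j$ consists of $u_j$ and all messages posted so far at $j$. From a fresh random $\gamma$-fraction of labelled samples, compute the frequencies $\hat r(z\mid\text{cell})$. Choose in the net a kernel $k(z\mid u,\text{own earlier messages})$ within $\gamma/(2|B|)$ of $\hat r$ in every cell. Abort if there is none.
3. *Calibrate.* Put $c_n=(1-\gamma)k+\gamma/|B|$. On a second fresh $\gamma$-fraction of labelled samples, replace $z_j$ by a draw from $(c_n-(1-\gamma)\hat r)/\gamma$. These probabilities are at least $1/(2|B|)$.
4. *Post* the resulting vector and $c_n$. The kernels posted by $\ell$ define a channel from $u$ to its latest message. This becomes $\alpha_\ell$.

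The output is $\hat p_j(u)\propto P(u)\prod_\ell\alpha_\ell(\text{latest message of }\ell\text{ at }j\mid u)$.

No modality needs the data or the model of another. The decoders in step 1 are oracles and need not be efficient.

## 3 Results: Optimal fusion

**Theorem 1.** For regular modalities there are $C,\beta>0$, depending only on $P$, $L$ and $C_0$, such that

$$
\Big|\tfrac1dH(u\mid X^1,\dots,X^L)-\Phi^*\Big|\le C(\delta+1/d)^\beta .
$$

No thermodynamic limit is assumed, and first-order transitions are allowed, both within a modality and between modalities.

Theorem 1 also gives the total correlation of the views, that is, the relative entropy of their joint law to the product of their marginals. Per sample it equals $\Phi^*-\Phi(\bot,\dots,\bot)+o(1)$. For two views this reads

$$
\frac{I(X;Y)}d=\max_{a=T_X(b),\ b=T_Y(a)}\Big\{\frac{I(X;S^b)}d+\frac{I(Y;S^a)}d-I(S_1^a;S_1^b)\Big\}+o(1). \tag{4}
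$$

Hence the views share extensive information exactly when some fixed point exceeds $\Phi(\bot,\dots,\bot)$ by a non-vanishing amount.

To describe the posterior we break symmetries with a side channel. Call $\kappa\in\mathcal C$ *rich* if the channels that are bounded, as measures, by a multiple of $\kappa$ are dense in $\mathcal C$. An example is $\sum_{i\ge1}2^{-i}c_i$ for a dense sequence $(c_i)$.

**Theorem 2.** Add to regular modalities the memoryless modality $s_\epsilon=(1-\epsilon)\bot+\epsilon\kappa$, with $\kappa$ rich. For every $\gamma>0$, the following holds on a set of $\epsilon\in(0,1)$ whose Lebesgue measure tends to one. The law of the posterior of $u_1$ given all observations is within $\gamma$ of $A(a)$, for every maximizing fixed point $a$ of the enlarged model.

In particular, $\epsilon$ can be chosen to tend to zero. The Bayes risk for any bounded per-sample loss is then that of a scalar problem with one conditionally independent observation per modality.

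**Theorem 3.** Consider regular modalities and a schedule $\ell_1,\dots,\ell_t$. Start from $a^0=(\bot,\dots,\bot)$. Assume for each $n\le t$ that $T_{\ell_n}$ converges uniformly, as $d\to\infty$, on a neighbourhood of $b_{\ell_n}(a^{n-1})$. Define $a^n$ by applying the limiting update (3) to coordinate $\ell_n$.

Then for every $\epsilon>0$ and all sufficiently small $\gamma$, the following holds with probability tending to one. Algorithm 1 does not abort, uses at most $\epsilon d$ labels, and the empirical law of $(u_j,\hat p_j)$ is within $\epsilon$ of the joint law of latent and posterior under $A(a^t)$.

Whenever the state evolution approaches the maximizer in Theorem 2, exchanging per-sample messages therefore attains the Bayes risk to any accuracy. When it stops at a worse fixed point, we make no claim about other algorithms.

## 4 Examples

**Deep generative modalities.** Let the $j$-th sample be

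$$
x_j=\phi(\theta;u_j,\zeta_j)+\xi_j\in\mathbb R^n. \tag{5}
$$

The unknown weights $\theta$ and the noises $\xi_j$ are standard Gaussian, and the private latents $\zeta_j$ are i.i.d. Suppose that $\phi$ is smooth in $\theta$, that $\|\phi\|\le\lambda$, and that $\mathbb E[\|\partial_\theta\phi\|_{\rm op}^2\mid u_j]\le\varepsilon_d\to0$.

This modality is regular. Take densities with respect to pure noise. Then $\nabla_{x_j}\Lambda_\rho$ is an average of values of $\phi$, so $\Lambda_\rho$ is $\lambda$-Lipschitz in each $x_j$. This gives $C_0=2\lambda^2$. The Poincaré inequality for $\xi$ and $\theta$, with Efron–Stein for $\zeta$, bounds the variance by $\lambda^2d+\lambda^2\varepsilon_dd^2+2\lambda^4d$.

For instance, let $z_0$ be any encoding of $(u_j,\zeta_j)$ with bounded entries, and set
$$z_k=\sigma(W_kz_{k-1}/\sqrt{n_{k-1}}),\qquad \phi=\lambda z_D/\sqrt{n_D}.$$
Suppose that $\sigma$ is smooth with $|\sigma|,|\sigma'|\le1$, the depth $D$ is fixed, and $n_1,\dots,n_D$ are of order $n\to\infty$. The chain rule gives
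$$\|\partial_{W_k}\phi\|_{\rm op}\le Cn^{-1/2}\prod_{i>k}\big(\|W_i\|_{\rm op}/\sqrt{n_{i-1}}\big),$$
so $\varepsilon_d=O(1/n)$. No relation between $n$ and $d$ is needed. In particular $d\asymp n^2$ is allowed, where the number of samples matches the number of weights.

**Spiked matrices.** Take $\phi=\lambda w\,v(u_j,\zeta_j)/\sqrt n$ as in [1], with bounded $v$ and bounded i.i.d. $w_i$. Resampling one $w_i$ changes $\Lambda_\rho$ by $O(d/n)$. Hence (1) holds with $\delta=O(1/n+1/d)$.

**Sparse graphs.** Join samples $i,j$ independently with probability $Q(u_i,u_j)/d$, where $Q>0$ is symmetric. Take densities with respect to the Erdős–Rényi graph of edge probability $1/d$. Each edge changes $\Lambda_\rho$ by $O(1)$, and changing one latent changes $O(1)$ edges on average. Hence (1) holds with $\delta=O(1/d)$.

These examples can be combined freely.

## 5 Conclusions

For regular modalities with a finite shared latent, multi-modal inference reduces to single-modality inference with i.i.d. side information. The function $h$ carries everything about a view that matters for fusion at leading order. In the absence of competing fixed points, and under the convergence assumption of Theorem 3, it suffices to exchange calibrated per-sample posteriors that leave out the sample's own incoming message.

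The reduction does not compute $h$ for a given architecture. Other open directions are continuous shared latents, removing the calibration labels, and views whose weights are dependent.

## Appendix A. Order properties

If $a\preceq a'$ and $b\preceq b'$, realize the weaker outputs as garblings of the stronger ones. Then

$$
\langle a'-a,b'-b\rangle=I(S_1^{a'};S_1^{b'}\mid S_1^a,S_1^b)\ge0. \tag{6}
$$

The map $T$ is monotone by data processing. It is also continuous. Indeed, put
$$\nu(u_1)=\sum_{u_2,\dots,u_d}P(u|X)\prod_{j\ge2}\frac{p_j(u_j)}{P(u_j)}.$$
Then $\int f\,dT(b)=\mathbb E_X\int\|\nu\|_1f(\nu/\|\nu\|_1)\prod_{j\ge2}db(p_j)$, and the integrand is bounded and continuous for continuous $f$. The same argument applies to $h$ and $\circledast$. So the fixed points of (3) form a compact set. It is nonempty, by iteration from $\bot$.

In the decomposition $H(u|X,S)=H(u_j|X,S)+H(u_{-j}|X,S_{-j},u_j)$, only the first term depends on the channel at sample $j$. Along $b_t=(1-t)b+tb'$ this gives $\frac{d}{dt}h(b_t)=\langle T(b_t),b'-b\rangle$. By (6),

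$$
h(b')-h(b)\ge\langle T(b),b'-b\rangle\qquad\text{if } b\preceq b'\text{ or }b'\preceq b. \tag{7}
$$

**Lemma 1.** If $a_\ell\preceq T_\ell(b_\ell(a))$ for all $\ell$, or $a_\ell\succeq T_\ell(b_\ell(a))$ for all $\ell$, then $\Phi(a)\le\Phi^*$.

*Proof.* Update coordinate $k$ by (3), obtaining $a'$. Write $b_\ell=b_\ell(a)$ and $b'_\ell=b_\ell(a')$. The hypothesis is preserved, and $b_k'=b_k$. For each $\ell\ne k$ we have $\eta(A(a'))-\eta(A(a))=\langle a_\ell,b'_\ell-b_\ell\rangle$. By (7) and (6),

$$
\Phi(a')-\Phi(a)\ge\sum_{\ell\ne k}\langle T_\ell(b_\ell)-a_\ell,\ b'_\ell-b_\ell\rangle\ge0.
$$

Cyclic updates converge monotonically to a fixed point. ∎

## Appendix B. Rewiring copies of the modalities

A *block* is an independent copy of a modality, and its $d$ inputs are its *sockets*. A *group* consists of $M$ blocks of one modality and has $N=Md$ sockets. We take groups $(\ell,x)$ with $\ell\le L$ and $x\in\mathbb Z_K$.

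A *wire* of type $(x_1,\dots,x_L)$ feeds one latent to one socket in each group $(\ell,x_\ell)$. Each socket has at most one wire. A socket without a wire is *free* and has its own latent. All latents are i.i.d. with law $P$. A free socket may carry a *tag*, which is an extra scalar observation of its latent.

A *network* is specified by the number of wires of each type and the number of tags of each kind in each group. Their locations are uniformly random. Let $D$ denote the locations and all observations. Let $Z$ be the density of the observations, given the locations, with respect to the product of the marginal laws of the blocks and tags. Put $G=\mathbb E\log Z$. If no socket is free,

$$
G=H(\text{latents}\mid D)-KN\,\Phi(\bot,\dots,\bot). \tag{8}
$$

Set $v=(\delta+1/d)/M\ge1/N$. In this appendix the constants $C$ and $\beta\in(0,1)$ depend only on $P,L,C_0,K$ and may change from line to line.

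**Lemma 2.** Removing a wire or a tag changes $\mathbb E[\log Z\mid\text{locations}]$ by at most $C$. Moreover $\operatorname{Var}(\log Z)\le CvN^2$.

*Proof.* In this proof, regard the outputs of memoryless blocks as tags. First fix the locations.

Let $Z^-$ be the density with one tag deleted. Then $Z/Z^-\le1/\min P$. Since $Z/Z^-$ is a likelihood ratio, $\mathbb P(Z/Z^-\le e^{-t})\le e^{-t}$. Hence $\|\log Z-\log Z^-\|_{L^2}\le C$.

As a function of one of the remaining blocks, $\log Z=\Lambda_\rho-\Lambda_{P^{\otimes d}}$, where $\rho$ depends on the other observations. These are independent of the block given the latents, so (1) applies.

To remove a wire, first delete any tags on its sockets. Use subscripts 1 and 0 for the networks with and without the wire. Since $Z_1/Z_0\le C$, we have $0\le\mathbb E_1\log(Z_1/Z_0)\le C$. Changing the latents at the $L$ sockets one at a time gives $|\mathbb E_1\log Z_0-\mathbb E_0\log Z_0|\le2LC_0$. This proves the first claim.

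For the variance, Efron–Stein over the blocks gives $\operatorname{Var}(\log Z\mid\text{latents, tags})\le CM\delta d^2$. Apply Efron–Stein also to the conditional mean, resampling each latent together with its tags. Deleting these tags costs $C$ in $L^2$, and changing the latent then costs at most $2LC_0$. This contributes $CN$.

Finally, the locations are given by one uniform permutation per group. By the first claim, a transposition changes $\mathbb E[\log Z\mid\text{locations}]$ by at most $C$. The exposure martingale contributes another $CN$. ∎

Let $\psi(x)=x\log x$ and $Y=2(\min P)^{-L}$. For a signed measure on the simplex, put

$$
\|\mu\|_\psi=\sup_{y\in[0,Y]^{\mathcal U}}\Big|\int\psi(p\cdot y)\,d\mu(p)\Big|.
$$

This separates measures, because the derivatives in $y$ at $(1,\dots,1)$ determine all moments.

**Lemma 3.** Suppose a group has more than $r\ge1$ free untagged sockets. Let $\hat\mu$ be the empirical law of their posteriors $p_i=P(u_i=\cdot\mid D)$. Choose distinct such sockets $i,i_1,\dots,i_r$ uniformly, reveal their indices, and put
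$$\Delta=H(u_i|D)-H(u_i|D,u_{i_1},\dots,u_{i_r}).$$
Then $\mathbb E\|\hat\mu-\mathbb E\hat\mu\|_\psi\le C(\Delta+\sqrt vN/r)^\beta$.

*Proof.* Write $\chi=\Delta+\sqrt vN/r\ge1/r$. We may assume $\chi\le1$. Fix $y$ and put $\theta=\sqrt\chi/(2Y)$. Tag $i_1,\dots,i_r$ with bits $S_k$ satisfying $P(S_k=1|u)=\theta y(u)$. The increment of $\log Z$ is

$$
\sum_k\log\frac{P(S_k|D)}{P(S_k)}+\log\frac{P(S_1,\dots,S_r|D)}{\prod_kP(S_k|D)}.
$$

By Lemma 2 its standard deviation is at most $C\sqrt vN$. The second term has mean at most $r\Delta$, by data processing and the chain rule. Its negative part has mean at most 1. So the first sum is within $Cr\chi$ of a constant in $L^1$.

The same holds for its conditional mean given $D$, in which we also average over the chosen sockets. With $\bar p=\int p\,d\hat\mu$ and $\operatorname{kl}$ the binary relative entropy, this conditional mean is

$$
r\int\operatorname{kl}(\theta p\cdot y\,\|\,\theta P\cdot y)\,d\hat\mu
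=r\theta\Big[\int\psi(p\cdot y)\,d\hat\mu-\psi(P\cdot y)+O(\|\bar p-P\|+\theta)\Big].
$$

Now $\bar p$ is a conditional expectation of the empirical law of more than $r$ i.i.d. latents, so $\mathbb E\|\bar p-P\|\le C/\sqrt r$. Therefore $\mathbb E|\int\psi(p\cdot y)\,d(\hat\mu-\mathbb E\hat\mu)|\le C\sqrt\chi$ for each $y$.

The integrand is uniformly $\frac12$-Hölder in $y$. A grid of mesh $\zeta$ thus bounds the expected supremum by $C(\zeta^{-|\mathcal U|}\sqrt\chi+\sqrt\zeta)$. Optimize over $\zeta$. ∎

**Proposition 4.** Consider two networks on the same groups, with no free sockets, whose wire counts are invariant under the shift $(x_\ell)_\ell\mapsto(x_\ell+1)_\ell$. Then $|G-G'|\le Cv^\beta N$.

*Proof.* Since $0\le G\le CN$, we may assume that $v$ is small. Put $r=\lceil v^{1/4}N\rceil$ and $m=\lceil v^{1/8}N\rceil$.

The wires of each network split into $N$ shift orbits. An orbit has $K$ wires and uses one socket in every group. Remove $3m$ orbits. Then *pin* $s$ free sockets in every group by perfect tags, where $0\le s<m$. By Lemma 2 this changes $G$ by at most $Cm$.

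We turn one network into the other by replacing the remaining orbits one at a time. Consider an intermediate network with the orbit to be replaced removed. It suffices to show that the gain in $G$ from adding an orbit does not depend on its type, up to an error whose average over $s$ is at most $Cv^\beta$.

Choose one free unpinned socket uniformly in each group, and join these sockets according to the orbit. For each new wire $\omega$, put
$$\kappa_\omega=\sum_{u\in\mathcal U}P(u)^{1-L}\,\mathbf 1\{\text{all latents on }\omega\text{ equal }u\}.$$
Adding the orbit multiplies the prior by $\prod_\omega\kappa_\omega$. It therefore multiplies $Z$ by $R=\mathbb E[\prod_\omega\kappa_\omega\mid D,\text{choice}]$. The gain is

$$
\mathbb E\psi(R)+\mathbb E[(\bar\kappa-1)\log Z], \tag{9}
$$

where $\bar\kappa$ is the average of $\prod_\omega\kappa_\omega$ over the choice of sockets.

*The second term of (9).* The variable $\bar\kappa$ has mean one. It is a product of factors $\sum_uP(u)^{1-L}\prod_\ell\hat P_\ell(u)$, where each $\hat P_\ell$ is the empirical law of at least $m$ i.i.d. latents. The terms linear in $\hat P_\ell-P$ sum to zero over $u$, so $\|\bar\kappa-1\|_{L^2}\le C/m$. By Lemma 2 and Cauchy–Schwarz, the second term is at most $C\sqrt vN/m\le Cv^{3/8}$ in absolute value.

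*The first term of (9).* Let $f(s)$ be the sum over groups of $H(u_i|D)$, where $i$ is a free unpinned socket of the group and there are $s$ pins per group. This function is bounded and non-increasing. So $\Delta_s=f(s)-f(s+r)$ has average at most $Cr/m\le Cv^{1/8}$ over $s$.

The quantity $\Delta_s$ bounds $\Delta$ of Lemma 3 in every group. By the chain rule it also bounds the total correlation, given $D$, of the $KL$ chosen latents. Pinsker's inequality yields

$$
\mathbb E\Big|R-\prod_\omega\lambda_\omega\Big|\le C\sqrt{\Delta_s},\qquad \lambda_\omega=\sum_uP(u)^{1-L}\prod_{i\in\omega}p_i(u).
$$

Given $D$, the $\lambda_\omega$ are bounded and independent, and their means are $1+O(m^{-1/2})$ in $L^1$. Also $\psi(\prod_\omega\lambda_\omega)=\sum_\omega\psi(\lambda_\omega)\prod_{\omega'\ne\omega}\lambda_{\omega'}$. Up to $C(\Delta_s^{1/4}+m^{-1/2})$, the term $\mathbb E\psi(R)$ therefore equals

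$$
\sum_{\omega=(x_1,\dots,x_L)}\mathbb E\int\psi\Big(\sum_uP(u)^{1-L}\prod_\ell p_\ell(u)\Big)\prod_\ell d\hat\mu_{\ell,x_\ell}(p_\ell).
$$

In each $p_\ell$ the integrand has the form $\psi(p_\ell\cdot y)$. By Lemma 3 we may replace the measures $\hat\mu_{\ell,x}$ by their means, one at a time, at cost $C(\Delta_s+v^{1/4})^\beta$. By shift invariance these means do not depend on $x$. The resulting expression is the same for every orbit type. Average over $s$ using Jensen's inequality. ∎

Let $g_M$ be the conditional entropy per wire for $K=1$ and no free sockets. By exchangeability, $g_1=H(u|X^1,\dots,X^L)/d$.

Split each group of $2M$ blocks into two halves. Given its wire counts, the result is a network with $K=2$. The $2^L$ counts have equal means and standard deviations $O(\sqrt N)$. By Lemma 2 we can make them shift-invariant at expected cost $C\sqrt N$. Proposition 4 compares this network to two disjoint networks with $M$ blocks per modality. By (8),
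$$|g_{2M}-g_M|\le C\big((\delta+1/d)/M\big)^\beta.$$
Summing over powers of two shows that $g_\infty=\lim_kg_{2^k}$ exists and that

$$
|g_1-g_\infty|\le C(\delta+1/d)^\beta. \tag{10}
$$

For fixed $d$ and $K$, Proposition 4 also shows that every shift-invariant network without free sockets has entropy per wire tending to $g_\infty$ as $M=2^k\to\infty$.

## Appendix C. Selection of the fixed point and proof of Theorem 1

Fix $d$. By (10), it remains to show that $g_\infty=\Phi^*$.

For a window $w$, consider the coupled recursion

$$
a_{\ell,x}\leftarrow T_\ell(\bar b_{\ell,x}),\quad
\bar b_{\ell,x}=\frac1w\sum_{r=0}^{w-1}b_{\ell,x-r},\quad
b_{\ell,z}=\mathop{\circledast}_{k\ne\ell}\bar a_{k,z},\quad
\bar a_{k,z}=\frac1w\sum_{r=0}^{w-1}a_{k,z+r}. \tag{11}
$$

Let $a^*$ be a maximizing fixed point. Run (11) on $\mathbb Z$, holding $a_x=a^*$ for $x\le0$ and starting from $\bot$ for $x>0$. By induction the iterates increase in time, decrease in $x$, and stay below $a^*$. Their limit $(a_x)$ decreases, as $x\to\infty$, to a fixed point $a^\infty$ of (3). It satisfies $T_\ell(\bar b_{\ell,x})\preceq a_{\ell,x}$ for all $x\in\mathbb Z$.

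**Lemma 5.** For any modalities, regular or not, $\Phi(a^\infty)\ge\Phi^*-C/w$.

*Proof.* By (7) and (6),
$$h_\ell(\bar b_{\ell,x+1})-h_\ell(\bar b_{\ell,x})\ge\langle a_{\ell,x},\bar b_{\ell,x+1}-\bar b_{\ell,x}\rangle.$$
Sum over $x$ and rearrange the nonnegative terms:

$$
h_\ell(b_\ell(a^\infty))-h_\ell(b_\ell(a^*))\ge\sum_z\langle\bar a_{\ell,z},\,b_{\ell,z+1}-b_{\ell,z}\rangle. \tag{12}
$$

Put $D_{k,z}=\bar a_{k,z+1}-\bar a_{k,z}=(a_{k,z+w}-a_{k,z})/w$. Expand the two expressions
$$\sum_\ell\langle\bar a_{\ell,z},b_{\ell,z+1}-b_{\ell,z}\rangle\qquad\text{and}\qquad(L-1)\big[\eta(A(\bar a_{z+1}))-\eta(A(\bar a_z))\big]$$
multilinearly in the $D_{k,z}$. Their linear terms agree.

In each higher term, keep one factor $D_{k,z}$ and write the others as differences of channels divided by $w$. This produces boundedly many terms $\pm w^{-i}\langle c,D_{k,z}\rangle$ with $i\ge1$ and $c\in\mathcal C$. By data processing and (6),
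$$0\le\langle c,D_{k,z}\rangle\le\eta(\bar a_{k,z+1})-\eta(\bar a_{k,z}).$$
The right side sums over $z$ to at most $\log|\mathcal U|$. So the higher terms total $O(1/w)$, and summing (12) over $\ell$ proves the claim. ∎

**Interpolation.** Take modalities $X_\ell^-$ and $X_\ell^+$, with $X_\ell^-$ a function of $X_\ell^+$. At time $\tau\in[0,1]$, each block independently shows $X^+_\ell$ with probability $\tau$ and $X^-_\ell$ otherwise, and the choice is observed. Then $\Phi_\tau$ is affine in $\tau$, and each $T_{\ell,\tau}$ increases with $\tau$.

A fixed point at any one time satisfies the hypothesis of Lemma 1 at every other time. Hence $W(\tau)=\Phi_\tau^*$ is a supremum of affine functions with bounded slopes. Wherever $W$ is differentiable, every maximizer $a$ satisfies

$$
-W'(\tau)=\sum_\ell J_\ell(b_\ell(a)),\qquad J_\ell(b)=\tfrac1dI(u;X_\ell^+\mid X_\ell^-,S^b). \tag{13}
$$

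The functions $J_\ell$ are continuous and non-increasing.

**A seeded ring.** Let $w$ be a power of two, $K=w^2$, and $M$ a large power of two. For each $z\in\mathbb Z_K$ and $r\in\{0,\dots,w-1\}^L$, take $N/w^L$ wires of type $(z+r_1,\dots,z+r_L)$. This network is shift-invariant and has no free sockets.

Reveal the latents of all blocks at positions $-w+1,\dots,0$. This changes the entropy per wire by $O(1/w)$. Call the new entropy per wire $\tilde g(\tau)$. Then

$$
-\tilde g'(\tau)=\frac1{KN}\sum_{\text{unrevealed blocks}}I(u;X^+\mid X^-,\text{all other observations}).
$$

Observations are independent given the latents, so each term increases if we keep only the observations within graph distance $t$ of the block. As $M\to\infty$, this neighbourhood is a tree with probability tending to one, and its wire types become independent. The $d$ sockets of the block then receive independent observations. Their channel is given by iterating (11) on the ring, with $\top$ at the revealed positions.

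On positions $1,\dots,K-w$, these iterates dominate the iterates on $\mathbb Z$ defined above, because the boundary values on both sides are $\top$. Letting $t\to\infty$ gives
$$\limsup_M\big(-\tilde g'(\tau)\big)\le\sum_\ell J_\ell(b_\ell(a^\infty)).$$
By Lemma 5, every limit point of $a^\infty$ as $w\to\infty$ is a maximizing fixed point. The derivatives $\tilde g'$ are uniformly bounded, so (13) and Fatou's lemma yield

$$
\limsup_w\limsup_M\,[\tilde g(0)-\tilde g(1)]\le W(0)-W(1). \tag{14}
$$

We apply (14) twice. For the original modalities, the iterated limit of $\tilde g$ is $g_\infty$, by the last sentence of Appendix B.

- Take $X^-$ empty and $X^+=X$. Empty modalities have entropy and potential $H(P)$. Then (14) reads $H(P)-g_\infty\le H(P)-\Phi^*$.
- Take $X^-=X$ and $X^+=(X,u)$. Perfect modalities have entropy and potential zero. Then (14) reads $g_\infty\le\Phi^*$.

Thus $g_\infty=\Phi^*$, which proves Theorem 1. ∎

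## Appendix D. Proof of Theorem 2

Let $h,T$ be the response of the combined modality $(X^1,\dots,X^L)$. Let $W(s)$ be the value of $\Phi^*$ after adding a memoryless modality $s$. By Theorem 1, $\varepsilon_d=\sup_s|h(s)-W(s)|\to0$.

A maximizing fixed point has the form $(s,a_1,\dots,a_L)$. Put $A'=a_1\circledast\dots\circledast a_L$. The potential of this fixed point is $\sum_\ell h_\ell(b_\ell(a)\circledast s)-(L-1)\langle A',s\rangle$.

Let $s'$ be comparable to $s$. Lemma 1 and (7) give $W(s')-W(s)\ge\langle A',s'-s\rangle$. Applying (7) at $s'$ gives $h(s')-h(s)\le\langle T(s'),s'-s\rangle$. Hence

$$
\langle A'-T(s'),s'-s\rangle\le2\varepsilon_d. \tag{15}
$$

Let $c$ be a channel with $\theta c\le\kappa$ for some $\theta\in(0,1)$. For $\xi<\epsilon<1-\xi$, take $s=s_\epsilon$ and $s'=s_\epsilon\pm\theta\xi(c-\bot)$. Both choices are channels comparable to $s_\epsilon$, and both lie between $s_{\epsilon-\xi}$ and $s_{\epsilon+\xi}$. For $a\preceq a'$ we have $0\le\langle a'-a,c-\bot\rangle\le\eta(a)-\eta(a')$. So (15) implies

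$$
|\langle A'-T(s_\epsilon),c-\bot\rangle|\le\frac{2\varepsilon_d}{\theta\xi}+\eta(T(s_{\epsilon-\xi}))-\eta(T(s_{\epsilon+\xi})).
$$

The last difference is nonnegative and integrates over $\epsilon$ to at most $2\xi\log|\mathcal U|$. Let $d\to\infty$ and then $\xi\to0$. The left side tends to zero in measure, uniformly over maximizers.

The functionals $a\mapsto\langle a,c-\bot\rangle=I(S_1^a;S_1^c)-I(u_1;S_1^c)$ separate the points of $\mathcal C$. Indeed, the binary channels in the proof of Lemma 3 recover $\int\psi(p\cdot y)\,da$ for every $y$. By continuity a dense set of $c$ suffices, and by compactness finitely many suffice for any given accuracy. Thus $A'$ is close to $T(s_\epsilon)$ outside a set of $\epsilon$ of vanishing measure. The posterior of $u_1$ has law $T(s_\epsilon)\circledast s_\epsilon$, which proves the theorem. ∎

## Appendix E. Proof of Theorem 3

Only finitely many sequences $\mathbf c$ of kernels can be posted. Let $E_{\mathbf c}$ be the event that $\mathbf c$ is posted. Let $Q_{\ell,\mathbf c}$ be the ideal experiment in which modality $\ell$ runs the algorithm, while the others post the kernels in $\mathbf c$ and draw their messages from these kernels independently across samples.

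We prove by induction on the step $n$ that, for small $\gamma$, the probability of aborting vanishes and the following hold.

- **(a)** On $E_{\mathbf c}$, the empirical law of the cells converges in probability to the law defined by $P$ and $\mathbf c$. In particular, all cells have size of order $d$.
- **(b)** For every $\ell$, an event of vanishing $Q_{\ell,\mathbf c}$-probability has vanishing true probability on $E_{\mathbf c}$.
- **(c)** With probability tending to one, each $\alpha_\ell$ is within $o_\gamma(1)$ of $a_\ell^n$.

**Decoding.** Let $\ell$ be the next speaker. By (b) we may work under $Q_{\ell,\mathbf c}$. By (c), each input channel $b$ used by $\ell$ has a neighbourhood on which the continuous maps $T_\ell$ converge uniformly. Hence

$$
\omega(\xi)=\limsup_d\big[\eta(T_\ell((1-\xi)b+\xi\bot))-\eta(T_\ell((1-\xi)b+\xi\top))\big]\to0\quad\text{as }\xi\to0.
$$

Suppose we erase the inputs of at most $\xi d/2$ given samples, or replace them by their latents. By exchangeability and Pinsker's inequality, this changes $e_j$ by at most $\sqrt{2\omega(\xi)}+o(1)$ in $L^1$. We draw two consequences.

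*First, outputs and inputs are empirically independent given the latent.* Let $f_j$ be a continuous function of $u_j$ and of the posteriors $e_j$ from all turns of $\ell$ so far. Let $g_j$ be a function of $u_j$ and of the others' messages at $j$, centered given $u_j$.

For $j\ne k$, replace the input at $k$ by $u_k$ inside $f_j$, and the input at $j$ by $u_j$ inside $f_k$. This costs $o(1)$. The new functions involve neither the messages at $j$ nor those at $k$, so $\mathbb E[f_jf_kg_jg_k]\to0$. Therefore $\frac1d\sum_jf_jg_j\to0$ in probability.

Now go through the turns of $\ell$ in order. By the law of large numbers, rounding preserves this independence. So $\hat r$ asymptotically does not depend on the others' messages, and the calibration draws preserve the independence too. At the current turn, the net therefore contains an admissible kernel with probability tending to one.

*Second, the empirical law of $(u_j,e_j)$ converges to the law given by $\lim_dT_\ell(b)$.* Erase the inputs on a uniform set of $\lfloor\xi d/2\rfloor$ samples. This is a network with a single block and no wires, in which the remaining inputs are tags. Apply Lemma 3 with $r=\lfloor\xi d/4\rfloor$. Here $\Delta\le\omega(\xi)+o(1)$ and $\sqrt vN/r\to0$.

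Since $\|\cdot\|_\psi$ separates measures, compactness shows that the empirical law of the posteriors $p_j$ on the erased set is close to its mean. This mean is close to $T_\ell(b)$. The quantity $\Delta$ also bounds the pairwise conditional mutual informations, so averages of $f(p_j)(\mathbf 1\{u_j=u\}-p_j(u))$ over the set are small for bounded $f$. Finally, $p_j$ is close to $e_j$, and the erased set is a uniform sample of all indices. Let $d\to\infty$ and then $\xi\to0$.

**Posting.** The estimate $\hat r$ is within $O_{\mathbb P}(d^{-1/2})$ of the true frequencies. After calibration, the counts of each symbol in each cell are therefore within $O_{\mathbb P}(\sqrt d)$ of their means under $c_n$. This proves (a).

Rounding and calibration move the output channel by $O(\gamma)$. The second consequence above and continuity of $\lim_dT_\ell$ then prove (c).

It remains to prove (b) for the listeners. For the speaker the step is the same in both experiments. Given $u$ and everything posted so far, the data and private randomness of different modalities are independent, because each post is a function of $u$, the earlier posts and one modality's variables. So the conditional law of the new post does not depend on a listener's variables. By exchangeability it is invariant under permutations within cells. Its likelihood ratio to the ideal law is thus the ratio of the probabilities of the array of counts.

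Let $k$ be the number of cells times $|B|-1$. Except with exponentially small probability, the calibration step makes order $d$ independent draws in each cell, with probabilities bounded below. So the true probability of posting $c_n$ with any given array is at most $Cd^{-k/2}$. By Stirling's formula, the ideal probability of an array within $R\sqrt d$ of its mean is at least $d^{-k/2}/C_R$.

The likelihood ratio of this step is therefore bounded in true probability, and so is the product over the steps so far. This proves (b) and completes the induction.

At step $t$, statements (a) and (c) give the claimed law of $(u_j,\hat p_j)$. The labelled fraction is at most $2t\gamma+o_{\mathbb P}(1)$. ∎
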